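# Least Squares Covariance Calibration with Consistent Entrywise Constraints in Õ(n^{1/4}) Expected Iterations of Nearly Cubic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Sun proved that an inexact smoothing Newton method for the least squares covariance matrix problem converges globally under a Slater condition, and quadratically if constraint nondegeneracy also holds. Their theorems bound neither the number of iterations nor the work of the inner solver. We give a randomized smoothing Newton method that has both bounds and, almost surely, the same convergence properties under the same assumptions. For a feasible problem of order $n$ with $m$ equality and inequality constraints on the entries, an iteration costs $O((n+m)^3\log^3 2n)$ flops in exact arithmetic. The expected number of iterations needed to bring the optimality residual below $\delta$ is $\widetilde O(n^{1/4})$, without any constraint qualification. The hidden factors are logarithmic in $1/\delta$, the dimensions, and the norms of the data and the solution. The standard interior point bound with $q$ inequalities is $\widetilde O(\sqrt{n+q})$. For $m\ge n^{3/2}$, our expected number of iterations is polylogarithmic. We also treat low rank and dense constraint matrices, and fast matrix multiplication.

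**Key words:** covariance matrix, smoothing Newton method, iteration complexity, quadratic convergence.

**AMS subject classifications:** 90C22, 90C25, 90C60

## 1 Introduction

We study the least squares covariance matrix (LSCM) problem

$$\begin{array}{ll}\min & \frac12\|X-C\|^2\\ \text{s.t.} & \langle A_i,X\rangle=b_i,\quad i=1,\dots,p,\\ & \langle A_i,X\rangle\ge b_i,\quad i=p+1,\dots,m,\\ & X\in\mathcal S^n_+ .\end{array}\tag{1}$$

Here $C$ and the $A_i$ belong to the space $\mathcal S^n$ of symmetric matrices, $\mathcal S^n_+$ is the positive semidefinite cone, and $\|\cdot\|$ is the Frobenius norm. Put $q:=m-p$ and $\nu:=n+q$.

In applications the constraints are usually *entrywise*, that is, each fixes or bounds one entry of $X$. More generally, we call them *factored* if they are given as

$$A_i=\tfrac12\sum_{l\in J_i}(f_lg_l^T+g_lf_l^T),\qquad f_l,g_l\in\mathbb R^n,\tag{2}$$

where $J_1,\dots,J_m$ partition $\{1,\dots,N\}$ into nonempty sets. We then write $d:=n+N$. For entrywise constraints, and for the $W$-weighted nearest correlation matrix problem, $N=m$.

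Qi and Sun [15] gave a quadratically convergent semismooth Newton method for the nearest correlation matrix. Gao and Sun [5] covered the general problem (1) by an inexact smoothing Newton method. Their iterates are bounded under a generalized Slater condition, and converge quadratically if constraint nondegeneracy holds [5, Theorems 4.1 and 4.4]. These statements are asymptotic, and they count outer iterations only. The Newton equations are left to BiCGStab, without a bound on its work, because the cost of forming the Newton matrix is estimated in [5] at $O(m^2n^3)$ flops. Even for entrywise constraints, forming it column by column takes $O(mn^3)$ flops.

Later work has developed smoothing Newton methods for linear semidefinite programs [11] and weakened the assumptions needed for fast local convergence [3, 4]. Global bounds come mainly from path following. Interior point methods solve problems such as (1) in $\widetilde O(\sqrt\nu)$ iterations [10], where $\widetilde O$ hides logarithmic factors. Dai, Diao, Liu, and Zhang [2] recently proved polynomial iteration complexity for a path-following smoothing Newton method over symmetric cones. The cutting plane method of [9], applied to the dual of (1), needs $\widetilde O(m)$ spectral decompositions and $\widetilde O(m^3)$ further operations. The recent algorithms of Song and Zhang [16, 17] concern linear objectives. The usual linear conic reformulation of (1) adds $n(n+1)/2$ constraints, so their bounds for $m=O(n)$ do not carry over.

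This leaves the question of how much work a quadratically convergent method for (1) needs in total. We construct a randomized method with the following properties (Theorems 4.2, 4.4, and 5.2).

- If (1) is feasible and the constraints are factored, an iteration costs $O(d^3\log^3 2n)$ flops. A residual of at most $\delta$ is reached after an expected number of
$$O\big(n^{1/4}\log(2d)\log(\Theta/\delta)\big)$$
iterations, where $\Theta$, defined in (6), measures the size of the data and the solution.
- The factor $n^{1/4}$ disappears for $m\ge n^{3/2}$ entrywise constraints, at $O(m^3)$ flops per iteration. It also disappears for $m\ge n$ dense constraints, at $O(m^2n^2+m^3)$ flops per iteration.
- Under the Slater and nondegeneracy assumptions of [5, Theorem 4.4], the whole sequence converges Q-quadratically, almost surely.

For $O(n)$ entrywise constraints, the expected total is thus $\widetilde O(n^{13/4})$ flops with ordinary matrix multiplication. With fast matrix multiplication, the same residual is reached with $\widetilde O(n^{0.325})$ spectral decompositions and $\widetilde O(n^{2.697})$ further operations, in expectation (Theorem 5.3). We know of no earlier bounds of these orders for (1). Our iterations solve many linear systems with the same matrix. The saving over $\sqrt\nu$ is therefore in factorizations and arithmetic work, and we claim none in the number of right-hand sides.

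We take long steps along the smoothing path and return to it by Peaceman–Rachford splitting [13]. The main new estimate is Proposition 3.4. It shows that the splitting reduces a divergence from the path by a constant factor, even when its nonlinear part is replaced by a crude low rank approximation from below.

Several ingredients are known. The divergence, its behavior when the barrier parameter changes, and the use of a single scaling variable are taken from Permenter [14]. The closest work in spirit is [17]. It groups interior point steps for linear problems into epochs, and exploits the fact that few eigenvalues of the scaled slack move far during an epoch. Splitting has been applied to barrier subproblems in [12], and first order methods have been rescaled at central points in [19]. We also use randomized range finding [8] and fast multiplication by Cauchy matrices [7]. The local analysis adapts that of [5].

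Section 2 collects facts on matrix-valued functions. Section 3 develops the path-following method, and Section 4 combines it with smoothing Newton steps. Section 5 counts the operations, and Section 6 concludes.

## 2 Preliminaries on matrix-valued functions

Throughout, (1) is assumed to be feasible, and $\overline X$ is its unique solution. Let $\mathcal AX:=(\langle A_i,X\rangle)_{i=1}^m$, $Q:=\{0\}^p\times\mathbb R^q_+$, and $Q^+:=\mathbb R^p\times\mathbb R^q_+$. We split $y\in\mathbb R^m$ as $(y_E,y_I)\in\mathbb R^p\times\mathbb R^q$. With $\Pi$ denoting metric projection, define

$$X(y):=\Pi_{\mathcal S^n_+}(C+\mathcal A^*y),\qquad F(y):=y-\Pi_{Q^+}\big(y-(\mathcal AX(y)-b)\big).\tag{3}$$

The zeros of $F$ are the dual solutions, and $X(y)=\overline X$ at each of them [5, Section 2]. For any $y$, the vectors

$$y':=y-F(y)\in Q^+,\qquad s':=\mathcal AX(y)-b-F(y)\in Q\tag{4}$$

are orthogonal. Hence $X(y)$ solves (1) exactly for the data $(C+\mathcal A^*F(y),\,b+F(y))$. The residual $\|F(y)\|$ therefore controls the backward error.

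The generalized Slater condition is

$$A_1,\dots,A_p\text{ are linearly independent, and some feasible }X^0\succ0\text{ has }\langle A_i,X^0\rangle>b_i\text{ for all }i>p.\tag{5}$$

It is assumed only where stated. Our bounds involve

$$\alpha:=\Big(\sum_i\|A_i\|^2\Big)^{1/2}\ge\|\mathcal A\|,\qquad \Theta_0:=3+\nu+2\alpha+\|b\|+\|C\|,\qquad\Theta:=\Theta_0+\|\overline X\|.\tag{6}$$

For $\varepsilon\ge0$ and symmetric $Z$, let

$$\Phi(\varepsilon,Z):=\tfrac12\big[Z+(Z^2+4\varepsilon^2I)^{1/2}\big].$$

This is the smoothing function of [5] with $\varepsilon$ doubled. For $\varepsilon>0$, it is the unique $X\succ0$ with $X-\varepsilon^2X^{-1}=Z$.

We identify $\mathcal E:=\mathcal S^n\times\mathbb R^q$ with a space of block diagonal matrices of order $\nu$, the second block being diagonal. The spectral norm is denoted by $\|\cdot\|_2$. Put

$$\gamma(t):=t+t^{-1}-2,\qquad h(U):=(U^2+4I)^{1/2}-2I .$$

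For positive definite $z,z'\in\mathcal E$, the divergence of [14] is

$$D(z,z'):=-\langle z-z',\,z^{-1}-z'^{-1}\rangle=\sum_{i=1}^\nu\gamma\big(\lambda_i(z'^{-1}z)\big).$$

It is symmetric, positive unless $z=z'$, and invariant under simultaneous congruence of its arguments.

**Lemma 2.1** *Let $U,U'\in\mathcal E$, $z:=\Phi(1,U)$, and $z':=\Phi(1,U')$.*

(i) $\|h(U)-h(U')\|^2=\|U-U'\|^2-4D(z,z')$.

(ii) *We have $h(U)\succeq0$, $\|h(U)\|\le\operatorname{tr}h(U)=D(z,I)$, and $\|U\|^2\le D(z,I)^2+4D(z,I)$.*

(iii) *For every positive definite $w\in\mathcal E$,*
$$D(z,z')\le2D(z,w)+2D(w,z')+D(z,w)D(w,z').$$

(iv) *If $j\ge D(z',I)$ is a positive integer, then at most $4j$ eigenvalues of $h(U)$ exceed $[2D(z',I)+3D(z,z')]/j$.*

**Proof.** We have $U=z-z^{-1}$ and $h(U)=z+z^{-1}-2I$. Expanding the squares gives (i). Part (ii) follows from these formulas and $U^2=h(U)^2+4h(U)$.

(iii) By congruence, assume $w=I$. Write $a:=D(z,I)$ and $a':=D(z',I)$. Then

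$$\begin{aligned}4D(z,z')&=4a+4a'-2\langle U,U'\rangle+2\langle h(U),h(U')\rangle\\&\le4a+4a'+2\sqrt{a(a+4)a'(a'+4)}+2aa'.\end{aligned}$$

Twice the square root is at most $a(a'+4)+a'(a+4)$, which proves the claim.

(iv) Choose $t,t'\ge1$ with $\gamma(t)=D(z,z')/j$ and $\gamma(t')=D(z',I)/j\le1$. At most $j$ eigenvalues of $z'^{-1}z$ lie outside $[1/t,t]$, and at most $j$ eigenvalues of $z'$ lie outside $[1/t',t']$. So the Rayleigh quotient of $z$ lies in $[1/(tt'),tt']$ on a subspace of codimension at most $2j$. By the Courant–Fischer theorem, at most $4j$ eigenvalues of $z$ lie outside this interval. Finally, $h(U)=\gamma(z)$ and

$$\gamma(tt')\le\gamma(tt')+\gamma(t/t')=2\gamma(t)+2\gamma(t')+\gamma(t)\gamma(t')\le3\gamma(t)+2\gamma(t').\qquad\square$$

We next approximate $h(U)$ using only products of $U\in\mathcal S^n$ with vectors. Fix an integer $\ell\ge2$. If $2\ell+1\ge n$, let $Y:=I$. Otherwise, let $t$ be the smallest odd integer with $t\ge\log_2(2n)$, draw a standard Gaussian $n\times(2\ell+1)$ matrix $\Xi$, and let the columns of $Y$ be an orthonormal basis of the range of $U^t\Xi$. Define

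$$\hat h(U):=(UYY^TU+4I)^{1/2}-2I .\tag{7}$$

This matrix has rank at most $2\ell+1$. For $U\in\mathcal E$, we apply (7) to the first block and the exact function $h$ to the second.

**Lemma 2.2** *For $U\in\mathcal E$ we have $0\preceq\hat h(U)\preceq h(U)$. If at most $\ell$ eigenvalues of $h(U)$ exceed a number $a\ge0$, then $\mathbb E\|h(U)-\hat h(U)\|_2\le2a$.*

**Proof.** It suffices to treat $U\in\mathcal S^n$ with $2\ell+1<n$. We use two results of [8]. By Theorem 10.5 there, with oversampling $\ell+1$, the orthogonal projector $P_B$ onto the range of $B\Xi$ satisfies

$$\mathbb E\|(I-P_B)B\|\le\Big(2\sum_{i>\ell}\sigma_i(B)^2\Big)^{1/2}$$

for every $n\times n$ matrix $B$, where $\sigma_i$ denotes the $i$th largest singular value. By Proposition 8.6 there, $\|PU\|_2^t\le\|PU^t\|_2$ for every orthogonal projector $P$.

Put $e:=\|(I-YY^T)U\|_2$ and $\sigma:=\sigma_{\ell+1}(U)$. The two results give $\mathbb E e^t\le\sqrt{2n}\,\sigma^t$. Hence $\mathbb Ee^2\le(2n)^{1/t}\sigma^2\le2\sigma^2$.

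Since $0\preceq UYY^TU\preceq U^2\preceq UYY^TU+e^2I$, operator monotonicity of the square root gives

$$0\preceq\hat h(U)\preceq h(U)\preceq\big(UYY^TU+(4+e^2)I\big)^{1/2}-2I\preceq\hat h(U)+\big(\sqrt{4+e^2}-2\big)I .$$

The function $s\mapsto\sqrt{4+s}-2$ is concave, increasing, and zero at $0$. Therefore

$$\mathbb E\big(\sqrt{4+e^2}-2\big)\le2\big(\sqrt{4+\sigma^2}-2\big)=2\lambda_{\ell+1}(h(U))\le2a.\qquad\square$$

The convergence analysis uses $\hat h$ only through Lemma 2.2. One may therefore always take $\hat h=h$ instead.

## 3 An inexact path-following method

Fix an integer $\Lambda\ge1$, which controls the step length, and put

$$\ell:=960\Lambda,\qquad\xi:=10^{-4}/\Lambda,\qquad K_\Lambda:=\big(1+\sqrt{\nu/\Lambda}\big)\log(2\Lambda).$$

For $\kappa>0$, let $\mathcal L(C,b,\kappa)$ be the set of pairs $(x,v)\in\mathcal E\times\mathcal E$, with $x=(X,s)$ and $v=(S,y_I)$, such that

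$$X-S=C+\mathcal A^*y,\qquad\mathcal AX-b+\kappa y=(0,s)\tag{8}$$

for some $y_E$. Suppose that $(x,v)\in\mathcal L(C,b,\kappa)$ and $(x',v')\in\mathcal L(C',b',\kappa')$. Let $\Delta$ denote unprimed minus primed quantities. Substituting (8) gives

$$\langle\Delta x,\Delta v\rangle=\langle\Delta X,\Delta X-\Delta C\rangle+\langle\Delta y,\kappa y-\kappa'y'-\Delta b\rangle .\tag{9}$$

In particular, $\langle\Delta x,\Delta v\rangle\ge0$ when the data agree.

For $\varepsilon,\kappa>0$, there is a unique positive definite $w=w(\varepsilon,\kappa)\in\mathcal E$ with $(\varepsilon w^{-1},\varepsilon w)\in\mathcal L(C,b,\kappa)$. Indeed, this inclusion is the optimality condition for minimizing the strongly convex barrier function

$$\tfrac12\|C+\mathcal A^*y+S\|^2-\langle b,y\rangle+\tfrac\kappa2\|y\|^2-\varepsilon^2\log\det S-\varepsilon^2\sum_{i>p}\log y_i .$$

At this *central pair*, $X=\Phi(\varepsilon,C+\mathcal A^*y)$. Comparing it in (9) with the zero pair and zero data gives $\nu\varepsilon^2=\langle X,X-C\rangle+\langle y,\kappa y-b\rangle$. Thus

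$$\|X\|^2+\kappa\|y\|^2\le2\nu\varepsilon^2+\|C\|^2+\|b\|^2/\kappa .\tag{10}$$

Part (i) of the next lemma is the analogue of [14, Theorem 3.1]. We write $\mathbf 1$ for the vector of ones.

**Lemma 3.1** *Let $\varepsilon,\varepsilon',\kappa,\kappa'>0$.*

(i) $D(w(\varepsilon,\kappa),w(\varepsilon',\kappa))\le\nu\gamma(\varepsilon/\varepsilon')$.

(ii) *If $\varepsilon^2\ge\|C\|^2+\|b\|^2/\kappa$, then $D(w(\varepsilon,\kappa),w(\varepsilon,\kappa'))\le\nu\gamma(\kappa/\kappa')$.*

(iii) *If, in addition, $\kappa\ge\nu\alpha^2$, then $w^0:=(I,\kappa^{-1/2}\mathbf 1)$ satisfies $D(w^0,w(\varepsilon,\kappa))\le1$.*

**Proof.** In each part, let $D$ be the divergence in question.

(i) By (9), $0\le\langle\Delta x,\Delta v\rangle=\nu(\varepsilon-\varepsilon')^2-\varepsilon\varepsilon'D$.

(ii) By (9),

$$\varepsilon^2D\le-\kappa'\|\Delta y\|^2-(\kappa-\kappa')\langle\Delta y,y\rangle\le\frac{(\kappa-\kappa')^2}{4\kappa'}\|y\|^2=\tfrac14\gamma(\kappa/\kappa')\,\kappa\|y\|^2 .$$

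By (10), $\kappa\|y\|^2\le(2\nu+1)\varepsilon^2\le4\nu\varepsilon^2$.

(iii) Put $y':=(0,\varepsilon\kappa^{-1/2}\mathbf 1)$. The pair $(\varepsilon(w^0)^{-1},\varepsilon w^0)$ lies in $\mathcal L(C',b',\kappa)$ for $C':=-\mathcal A^*y'$ and $b':=\varepsilon\mathcal AI$. By (9),

$$\varepsilon^2D\le\frac{\|\Delta C\|^2}4+\frac{\|\Delta b\|^2}{4\kappa}\le\frac12\Big(\|C\|^2+\frac{\|b\|^2}\kappa\Big)+\frac{\nu\alpha^2\varepsilon^2}{2\kappa}\le\varepsilon^2.\qquad\square$$

Now fix $(\varepsilon,\kappa)$ and a positive definite approximation $w=(W,w_I)$ of $w^*:=w(\varepsilon,\kappa)$. We scale pairs by

$$\tilde x:=\varepsilon^{-1}w^{1/2}xw^{1/2},\qquad\tilde v:=\varepsilon^{-1}w^{-1/2}vw^{-1/2},$$

so that $\langle x,v\rangle=\varepsilon^2\langle\tilde x,\tilde v\rangle$. For $M\in\mathcal E$, exactly one pair in $\mathcal L(C,b,\kappa)$ satisfies $\tilde x+\tilde v=2I+M$. We define

$$R(M):=\tilde v-\tilde x=2I+M-2\tilde x .$$

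To verify this claim and compute the pair, write $2I+M=(B,\beta)$ and $W=P\operatorname{Diag}(\lambda_1,\dots,\lambda_n)P^T$. With $\circ$ denoting the Hadamard product, the inverse of $X\mapsto X+WXW$ is

$$\mathcal V(Z):=P\big[\Omega\circ(P^TZP)\big]P^T,\qquad\Omega_{ij}:=\frac1{1+\lambda_i\lambda_j}.\tag{11}$$

The condition on the sum says that $v=\varepsilon w^{1/2}(2I+M)w^{1/2}-wxw$. With componentwise operations on vectors, (8) then becomes

$$\begin{aligned}&X=\mathcal V\big(C+\mathcal A^*y+\varepsilon W^{1/2}BW^{1/2}\big),\qquad s=\varepsilon\beta/w_I-y_I/w_I^2,\\&\big[\mathcal{AVA}^*+\kappa I+\operatorname{Diag}(0,w_I^{-2})\big]y=b+(0,\varepsilon\beta/w_I)-\mathcal{AV}\big(C+\varepsilon W^{1/2}BW^{1/2}\big).\end{aligned}\tag{12}$$

The matrix in brackets is positive definite and independent of $M$.

Put $z^*:=w^{-1/2}w^*w^{-1/2}$, $U^*:=z^*-(z^*)^{-1}$, and $M^*:=h(U^*)$. We say that $w$ *passes the test* if $\|R(0)\|\le4/5$. We shall use only the following properties of $R$.

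- **(R1)** $R$ is nonexpansive.
- **(R2)** If $D(w,w^*)\le20\Lambda$, then $\|R(M^*)-U^*\|\le\xi$.
- **(R3)** If $w$ passes the test, then the pair with $\tilde x=I-R(0)/2$ and $\tilde v=I+R(0)/2$ lies in $\mathcal L(C',b,\kappa)$ for some $C'$ with $\|C'-C\|\le\xi\varepsilon$.

Property (R1) holds because $\|\Delta M\|^2-\|\Delta R\|^2=4\langle\Delta\tilde x,\Delta\tilde v\rangle\ge0$. The central pair has scaled form $((z^*)^{-1},z^*)$, so $R(M^*)=U^*$. Property (R3) holds with $C'=C$. The tolerance $\xi$ is needed only for Theorem 5.3.

**Lemma 3.2** *Let $D:=D(w,w^*)$.*

(i) *If $D\le20\Lambda$, then $\|R(0)\|\le D+\sqrt{D^2+4D}+\xi$. In particular, $w$ passes the test if $D\le1/10$.*

(ii) *If $w$ passes the test, then $D\le1$.*

**Proof.** By (R1) and (R2), $\|R(0)\|\le\|M^*\|+\|U^*\|+\xi$. So (i) follows from Lemma 2.1(ii).

For (ii), put $U:=R(0)$. Applying (9) to the pair in (R3) and the central pair gives

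$$-\frac{\xi^2}4\le\big\langle I-\tfrac12U-(z^*)^{-1},\,I+\tfrac12U-z^*\big\rangle=-D+\tfrac12\langle U,U^*\rangle-\tfrac14\|U\|^2 .$$

Hence $D\le\frac25\sqrt{D^2+4D}+\xi^2/4$. For $D\ge1$, the right side is at most $0.9D+\xi^2/4<D$, which is impossible. □

**Algorithm 3.3 (A rescaling step)**

**Step 0.** Given $w$ and $(\varepsilon,\kappa)$, form and factorize the matrix in (12). Draw $\tau$ uniformly from $\{0,\dots,40\Lambda-1\}$. Set $M_0:=0$ and $U_0:=R(0)$.

**Step 1.** For $t=0,\dots,\tau-1$, compute $M_{t+1}:=\hat h(U_t)$ with fresh random samples, and set $U_{t+1}:=R(M_{t+1})$.

**Step 2.** Return $w^+:=w^{1/2}\Phi(1,U_\tau)w^{1/2}$.

**Proposition 3.4** *If $D:=D(w,w^*)\le20\Lambda$, then $\mathbb E\,D(w^+,w^*)\le D/2+\xi$.*

**Proof.** Let $K:=40\Lambda$. For the analysis, run the recursion for $K$ steps, independently of $\tau$. By (R1) and Lemma 2.2, $\|U_{t+1}\|\le\|U_0\|+\|M_{t+1}\|\le\|U_0\|+\|U_t\|$. Thus

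$$\|U_t\|\le(t+1)\|R(0)\|,\tag{13}$$

and all expectations below are finite. Put $D_t:=D(\Phi(1,U_t),z^*)$. By congruence invariance, $D(w^+,w^*)=D_\tau$ and $D(z^*,I)=D$.

Since $0\preceq M_{t+1}\preceq h(U_t)$, we have $\|M_{t+1}\|\le\|h(U_t)\|$. Since $M^*\succeq0$ has trace $D$, it follows that

$$\begin{aligned}\|M_{t+1}-M^*\|^2-\|h(U_t)-M^*\|^2&\le2\langle h(U_t)-M_{t+1},M^*\rangle\\&\le2D\,\|h(U_t)-M_{t+1}\|_2 .\end{aligned}\tag{14}$$

Thus only the spectral norm of the approximation error matters. Apply Lemma 2.1(iv) with $z'=z^*$ and $j=240\Lambda$, so that $4j=\ell$. By Lemma 2.2, the conditional expectation of the right side of (14), given $U_t$, is at most

$$\frac{4D(2D+3D_t)}{240\Lambda}\le\frac{2D}3+D_t .$$

On the other hand, Lemma 2.1(i), (R1), and (R2) give

$$\|h(U_t)-M^*\|^2\le\big(\|M_t-M^*\|+\xi\big)^2-4D_t\le(1+\xi)\|M_t-M^*\|^2+2\xi-4D_t .$$

Therefore $a_t:=\mathbb E\|M_t-M^*\|^2$ satisfies

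$$a_{t+1}+3\,\mathbb ED_t\le(1+\xi)a_t+\tfrac23D+2\xi,\qquad a_0\le D^2 .$$

Divide by $(1+\xi)^{t+1}$ and sum over $t<K$. Since $(1+\xi)^K\le1.01$ and $D\le K/2$,

$$\mathbb ED_\tau=\frac1K\sum_{t<K}\mathbb ED_t\le1.01\Big(\frac D6+\frac{2D}9+\frac{2\xi}3\Big)\le\frac D2+\xi.\qquad\square$$

To *center* $w$ at $(\varepsilon,\kappa)$, we make independent attempts. An attempt starts from $w$, performs $J:=\lceil\log_2(400\Lambda)\rceil$ successive rescaling steps, and tests the result. The first result that passes the test replaces $w$.

**Proposition 3.5** *If $D(w,w^*)\le5\Lambda$, then each attempt succeeds with probability at least $1/2$. The centered point has divergence at most $1$ from $w^*$.*

**Proof.** Let $D^{(i)}$ be the divergence after $i$ steps. Let $\mathcal G_i$ be the event that $D^{(0)},\dots,D^{(i-1)}$ are all at most $20\Lambda$, and put $a_i:=\mathbb E[D^{(i)}1_{\mathcal G_i}]$. Proposition 3.4 gives $a_{i+1}\le a_i/2+\xi$, so $a_i\le5\Lambda2^{-i}+2\xi$. By Markov's inequality and $J\le10\Lambda$,

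$$\mathbb P(\mathcal G_J\text{ fails})\le\sum_{i=1}^{J-1}\frac{a_i}{20\Lambda}\le\frac14+\xi,\qquad\mathbb P\Big(\mathcal G_J\text{ and }D^{(J)}>\frac1{10}\Big)\le10a_J\le\frac18+20\xi .$$

The two bounds add up to less than $1/2$. Both claims now follow from Lemma 3.2. □

**Algorithm 3.6 (A sweep with tolerance $\delta\in(0,1)$)**

**Step 0.** Set $\vartheta:=1+\sqrt{\Lambda/\nu}$, $\kappa:=1+\nu\alpha^2$, $\varepsilon:=1+\|C\|+\|b\|/\delta$, and $w:=(I,\kappa^{-1/2}\mathbf 1)$. Center $w$.

**Step 1.** While $\kappa>\delta^2$, replace $\kappa$ by $\max\{\delta^2,\kappa/\vartheta\}$ and center $w$.

**Step 2.** While $\varepsilon>\delta/\sqrt\nu$, replace $\varepsilon$ by $\max\{\delta/\sqrt\nu,\varepsilon/\vartheta\}$ and center $w$.

**Step 3.** Return the solution $(X,y)$ of (12) with $M=0$ from the last test.

**Theorem 3.7** *Suppose that (1) is feasible, and let $\varrho:=\|\overline X-C\|$. Algorithm 3.6 performs an expected number of $O(K_\Lambda\log(\Theta_0/\delta))$ rescaling steps and tests. Its output always satisfies*

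$$X\succ0,\quad\|X-C\|\le\varrho+4\delta,\quad\operatorname{dist}(\mathcal AX-b,Q)\le(\varrho+2)\delta,\quad\|F(y)\|\le\Theta\delta .\tag{15}$$

*In particular, $X\to\overline X$ as $\delta\to0$.*

**Proof.** In Steps 0 and 1 we have $\kappa\ge\delta^2$, and hence $\varepsilon^2\ge\|C\|^2+\|b\|^2/\kappa$. By Lemma 3.1, the first centering starts with divergence at most $1$. Consecutive central points have divergence at most $\nu\gamma(\vartheta)\le\Lambda$. By Lemma 2.1(iii) and induction, every later centering starts with divergence at most $2+3\Lambda\le5\Lambda$.

By Proposition 3.5, a centering takes at most $2(J+1)$ steps and tests in expectation. Since $1/\log\vartheta\le1+\sqrt{\nu/\Lambda}$, there are $O((1+\sqrt{\nu/\Lambda})\log(\Theta_0/\delta))$ centerings. This proves the first claim.

Let $(x,v)$ be the pair in (R3) at the last test. Both components are positive definite, and $\langle x,v\rangle\le\nu\varepsilon^2=\delta^2$. The pair lies in $\mathcal L(C',b,\delta^2)$ with $\|C'-C\|\le\delta$. Write $\mathcal A\overline X-b=(0,\bar s)$, where $\bar s\ge0$. By (8),

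$$\delta^2\ge\langle X-\overline X,S\rangle+\langle s-\bar s,y_I\rangle=\langle X-\overline X,X-C'\rangle+\delta^2\|y\|^2 .$$

Since $2\langle X-\overline X,X-C'\rangle\ge\|X-C'\|^2-\|\overline X-C'\|^2$, we obtain

$$\|X-C'\|^2+2\delta^2\|y\|^2\le(\varrho+\delta)^2+2\delta^2 .$$

Hence $\|X-C\|\le\varrho+4\delta$ and $\|\mathcal AX-b-(0,s)\|=\delta^2\|y\|\le(\varrho+2)\delta$.

Let $Z_\pm:=\Pi_{\mathcal S^n_+}(\pm(X-S))$. Then $X-Z_+=S-Z_-$, and so

$$\|X-Z_+\|^2=\langle X-Z_+,S-Z_-\rangle\le\langle X,S\rangle\le\delta^2.$$

As $X-S=C'+\mathcal A^*y$, this gives $\|X-X(y)\|\le2\delta$. Also,

$$\|y-\Pi_{Q^+}(y-(0,s))\|=\|\min\{y_I,s\}\|\le\delta.$$

Combining these estimates yields $\|F(y)\|\le(2\alpha+\varrho+3)\delta\le\Theta\delta$.

Finally, by (15), the outputs $X$ are bounded, and each of their accumulation points as $\delta\to0$ is feasible and optimal. □

## 4 The least squares covariance matrix problem

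We now use the sweeps as a safeguard for smoothing Newton steps. Define $\Psi(\varepsilon,u)\in\mathbb R^m$ by $\Psi_i:=u_i$ for $i\le p$ and $\Psi_i:=\Phi(\varepsilon,u_i)$ for $i>p$. Following [5], for $\varepsilon\ge0$ put

$$G(\varepsilon,y):=y-\Psi\big(\varepsilon,\,y-\mathcal A\Phi(\varepsilon,C+\mathcal A^*y)+b\big)+\varepsilon y .$$

Then $G(0,\cdot)=F$. By [5, Proposition 2.3], $G$ is locally Lipschitz and is continuously differentiable for $\varepsilon>0$. Moreover, for every $\bar y$,

$$G(\varepsilon,\bar y+u)-G(0,\bar y)-G'(\varepsilon,\bar y+u)(\varepsilon,u)=O(\varepsilon^2+\|u\|^2)\quad\text{as }\varepsilon\downarrow0,\ u\to0 .\tag{16}$$

That proposition concerns $G-\varepsilon y$, and the term $\varepsilon y$ contributes only $-\varepsilon u$ to (16).

For $\varepsilon>0$, let $X:=\Phi(\varepsilon,Z)$ with $Z:=C+\mathcal A^*y$. Differentiating $X-\varepsilon^2X^{-1}=Z$ shows that $\Phi'_Z$ is the operator $\mathcal V$ of (11) for $W=\varepsilon X^{-1}$. Hence

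$$G'_y(\varepsilon,y)=(1+\varepsilon)I-\Sigma+\Sigma\mathcal{AVA}^*,\tag{17}$$

where $\Sigma:=\Psi'_u$ is diagonal with diagonal entries in $(0,1]$. Thus $\Sigma^{-1}G'_y$ is $\mathcal{AVA}^*$ plus a positive diagonal matrix, just as in (12). In particular, $G'_y$ is nonsingular. When $F(y)\ne0$, define the smoothing Newton point

$$\mathcal N(y):=y-G'_y(\varepsilon,y)^{-1}\big[G(\varepsilon,y)-\varepsilon G'_\varepsilon(\varepsilon,y)\big],\qquad\varepsilon:=\|F(y)\| .$$

By the *safeguard* we mean the process that runs Algorithm 3.6 successively with the tolerances $\delta_j:=\Theta_0^{-2^j}$, $j=0,1,\dots$.

**Algorithm 4.1 (A safeguarded smoothing Newton method)**

**Step 0.** Choose any $y^0\in\mathbb R^m$ and an integer $\Lambda\ge1$. Set $k:=0$.

**Step 1.** If $F(y^k)=0$, stop. Otherwise compute $\mathcal N(y^k)$.

**Step 2.** Advance the safeguard by one rescaling step or one test. If this completes a sweep, let $\hat y$ be its output vector. Otherwise let $\hat y:=y^k$.

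**Step 3.** Let $y^{k+1}$ minimize $\|F\|$ over $\{y^k,\mathcal N(y^k),\hat y\}$. Increase $k$ by one and return to Step 1.

If the algorithm stops, we regard the sequence as constant from then on.

**Theorem 4.2** *Suppose that (1) is feasible. Then $\|F(y^k)\|$ is nonincreasing and tends to zero almost surely. For $\delta\in(0,1)$, the first $k$ with $\|F(y^k)\|\le\delta$ has expectation $O(K_\Lambda\log(\Theta/\delta))$, with an absolute constant. If (5) also holds, then almost surely $\{y^k\}$ is bounded, its accumulation points are dual solutions, and $X(y^k)\to\overline X$.*

**Proof.** Monotonicity follows from Step 3. Let $j$ be the first index with $\delta_j\le\delta/\Theta$. Then $2^j\log\Theta_0\le2\log(\Theta/\delta)$. By (15), the residual is at most $\delta$ once sweep $j$ is complete. By Theorem 3.7, the expected number of iterations until then is

$$O\Big(K_\Lambda\sum_{i\le j}(1+2^i)\log\Theta_0\Big)=O\big(K_\Lambda\log(\Theta/\delta)\big).$$

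In particular, $F(y^k)\to0$ almost surely.

Assume (5). We show that the set on which $\|F\|$ is sufficiently small is bounded. Let $\|F(y)\|\le1$, and put $X:=X(y)$ and $S:=X-C-\mathcal A^*y\succeq0$. From $\langle X,S\rangle=0$ and (4),

$$\langle X^0,S\rangle+\langle\mathcal AX^0-b,y'\rangle=\langle X^0-X,\,X-C-\mathcal A^*F(y)\rangle+\langle F(y),y'\rangle .$$

For some positive constants $c_1,c_2$, the left side is at least $c_1(\|S\|+\|y'_I\|)$, and the right side is at most $c_2-\|X\|+\|F(y)\|\|y'\|$. Since $A_1,\dots,A_p$ are linearly independent, we also have $\|y'\|\le c_3(1+\|X\|+\|S\|+\|y'_I\|)$. Consequently,

$$\|y'\|\le c_4\big(1+\|F(y)\|\|y'\|\big).$$

This bounds $y'$, and hence $y$, when $\|F(y)\|\le1/(2c_4)$. The remaining claims follow by continuity. □

Let $\mathcal I:=\{i:\langle A_i,\overline X\rangle=b_i\}$. As shown in [5, (54)], constraint nondegeneracy at $\overline X$ is equivalent to

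$$\overline X\mathcal A^*u=0\ \text{ and }\ u_i=0\text{ for all }i\notin\mathcal I\quad\Longrightarrow\quad u=0 .\tag{18}$$

**Lemma 4.3** *Assume (5) and (18). Then $F$ has a unique zero $\bar y$, and there is $c>0$ such that all $y\ne\bar y$ near $\bar y$ satisfy*

$$\|\mathcal N(y)-\bar y\|\le c\|y-\bar y\|^2,\qquad\|y-\bar y\|\le c\|F(y)\| .\tag{19}$$

**Proof.** A zero exists by Theorem 4.2. Every zero $\bar y$ vanishes outside $\mathcal I$ and satisfies $\overline X(C+\mathcal A^*\bar y)=\overline X^2$. So (18) gives uniqueness.

We claim that $G'_y(\varepsilon,y)^{-1}$ stays bounded as $\varepsilon\downarrow0$ and $y\to\bar y$. Otherwise, taking limits along a subsequence in (17), we obtain limiting operators $\Sigma,\mathcal V$ and a unit vector $u$ with

$$(I-\Sigma)u+\Sigma\mathcal{AVA}^*u=0 .$$

If $\Sigma_{ii}=0$, then $u_i=0$. This applies to each $i\notin\mathcal I$, since the $i$th argument of $\Psi$ then has a negative limit. If $\Sigma_{ii}>0$, then $u_i(\mathcal{AVA}^*u)_i\le0$. Thus $B:=\mathcal A^*u$ satisfies $\langle B,\mathcal VB\rangle\le0$.

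Along the subsequence, let $x_i$ be the eigenvalues of $X=\Phi(\varepsilon,Z)$. Then $\Omega_{ij}=x_i/(x_i+\varepsilon^2/x_j)$. The denominators are bounded by some $c_1$, because both $X$ and $\varepsilon^2X^{-1}=X-Z$ are bounded. Hence $\langle B,\Phi'_Z B\rangle\ge\operatorname{tr}(BXB)/c_1$. In the limit, $\operatorname{tr}(B\overline XB)\le0$, so $\overline XB=0$. This contradicts (18) and proves the claim.

Now take $\varepsilon=\|F(y)\|=O(\|y-\bar y\|)$. We have

$$\mathcal N(y)-\bar y=-G'_y(\varepsilon,y)^{-1}\big[G(\varepsilon,y)-G'(\varepsilon,y)(\varepsilon,y-\bar y)\big],$$

so (16) gives the first estimate. Local Lipschitz continuity gives $\|G(\varepsilon,y)-\varepsilon G'_\varepsilon(\varepsilon,y)\|=O(\varepsilon)$, and hence $\|\mathcal N(y)-y\|=O(\varepsilon)$. Therefore $\|y-\bar y\|\le O(\|F(y)\|)+O(\|y-\bar y\|^2)$, which gives the second estimate. □

**Theorem 4.4** *Assume the generalized Slater condition (5) and constraint nondegeneracy (18). Then, almost surely, the whole sequence generated by Algorithm 4.1 converges to the unique dual solution $\bar y$, and*

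$$\|y^{k+1}-\bar y\|=O\big(\|y^k-\bar y\|^2\big).$$

**Proof.** Theorem 4.2 and uniqueness give $y^k\to\bar y$ almost surely. Let $c'$ be a Lipschitz constant of $F$. For large $k$ with $y^k\ne\bar y$, Step 3 and (19) give

$$\|y^{k+1}-\bar y\|\le c\|F(y^{k+1})\|\le c\|F(\mathcal N(y^k))\|\le c^2c'\|y^k-\bar y\|^2.\qquad\square$$

## 5 Computational costs

We work in exact real arithmetic. Arithmetic operations, comparisons, square roots, and random samples count as one flop each. As is customary, a spectral decomposition of order $k$ is charged $O(k^3)$ flops. Put $L:=\log(2n)$.

**Proposition 5.1** *Suppose that the constraints are factored, and let $r:=\min\{n,2\ell+1\}$. Then an iteration of Algorithm 4.1 can be carried out in*

$$O\big(d^2nL^2+m^3+\Lambda(r\,d\,nL^3+m^2)\big)$$

*flops.*

**Proof.** For $u\in\mathbb R^n$, the entries of $\Omega u$ are the values at $\lambda_1,\dots,\lambda_n$ of the rational function

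$$t\mapsto\sum_j\frac{u_j}{1+\lambda_jt}.$$

Adding the fractions in pairs gives its numerator and its denominator $\prod_j(1+\lambda_jt)$, which is positive at every $\lambda_i$. With fast polynomial multiplication and multipoint evaluation, $\Omega u$ is thus obtained in $O(nL^2)$ flops; see [7] and [6, Chapter 10].

*Setting up.* We diagonalize $W$ and express $C$ and all $f_l,g_l$ in its eigenbasis, at a cost of $O(dn^2)$. We work in this basis, so that $\mathcal V(Z)=\Omega\circ Z$. The $(i,j)$ entry of $\mathcal{AVA}^*$ is

$$\tfrac12\sum_{l\in J_i,\ l'\in J_j}\Big[(f_l\circ f_{l'})^T\Omega(g_l\circ g_{l'})+(f_l\circ g_{l'})^T\Omega(g_l\circ f_{l'})\Big].\tag{20}$$

Hence the matrix in (12) is formed and factorized in $O(N^2nL^2+m^3)$ flops. The part of the right-hand side that is independent of $M$ costs $O(dn^2)$. By (17), the same bounds cover $\mathcal N(y^k)$. They also cover the evaluations of $F$.

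*One inner step.* We store the first block of $M_t$ as $VV^T$, where $V$ has at most $r$ columns. For each column $u$ of $W^{1/2}V$,

$$\langle A_i,\Omega\circ(uu^T)\rangle=\sum_{l\in J_i}(f_l\circ u)^T\Omega(g_l\circ u).\tag{21}$$

So the right-hand side of (12) costs $O(rNnL^2)$, and solving for $y$ costs $O(m^2)$.

We form $\Omega\circ(C+\varepsilon W^{1/2}BW^{1/2})$ explicitly in $O(rn^2)$ flops. The remaining part of $X$ is $\Omega\circ\mathcal A^*y$. We do not form it, but apply it to vectors by means of (2) and

$$\big(\Omega\circ(fg^T)\big)u=f\circ\Omega(g\circ u).$$

A product of the first block of $U_t$ with a vector therefore costs $O(dnL^2)$. Evaluating (7) takes $O(rL)$ such products, one orthonormalization, and one spectral decomposition of the Gram matrix $(U_tY)^T(U_tY)$. The last two cost $O(nr^2)$ and yield the next factor $V$. An inner step thus costs $O(rdnL^3+m^2)$, and there are at most $40\Lambda$ of them.

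*Finishing.* We form $U_\tau$, or the output of a sweep, by $n$ products with vectors. Computing $w^+$ then takes $O(n^3+q)$ flops. □

We can now state the complexity result in full.

**Theorem 5.2** *Suppose that (1) is feasible. In each case below, Algorithm 4.1 can be implemented with the stated cost per iteration. From any starting point and for every $\delta\in(0,1)$, it reaches $\|F(y^k)\|\le\delta$ after an expected number of $O(K_\Lambda\log(\Theta/\delta))$ iterations.*

| Constraints | $\Lambda$ | Flops per iteration | $K_\Lambda$ |
|---|---|---|---|
| (a) factored | $\lceil d/\sqrt n\rceil$ | $O(d^3\log^32n)$ | $O(n^{1/4}\log2d)$ |
| (b) entrywise, $m\ge n^{3/2}$ | $m$ | $O(m^3)$ | $O(\log2m)$ |
| (c) arbitrary | $m$ | $O(mn^3+m^2n^2+m^3)$ | $O\big((1+\sqrt{n/m})\log2m\big)$ |

*If (5) and (18) hold, then in each case the iterates also converge Q-quadratically, almost surely.*

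**Proof.** In view of Theorems 4.2 and 4.4, only the table needs checking.

(a) Since $r=O(\Lambda)$, we have $\Lambda rdn=O(\Lambda^2dn)=O(d^3)$. Also $\Lambda m^2=O(d^3)$. Proposition 5.1 gives the cost, and $\nu\le d$ gives $\sqrt{\nu/\Lambda}\le n^{1/4}$.

In (b) and (c), we take $\hat h=h$ and form all matrices explicitly. The bounds on $K_\Lambda$ follow from $\nu/m\le1+n/m$.

(b) Setting up as in Proposition 5.1 costs $O(m^2nL^2+m^3)=O(m^3)$. In the original basis, $\mathcal A$ and $\mathcal A^*$ are applied in $O(m+n^2)$ flops. An inner step therefore costs $O(n^3+m^2)=O(m^2)$, and there are $O(m)$ of them.

(c) Computing all $\mathcal V(A_j)$ and all $\langle A_i,\mathcal V(A_j)\rangle$, and then factorizing, costs $O(mn^3+m^2n^2+m^3)$. Each of the $O(m)$ inner steps costs $O(n^3+mn^2+m^2)$. □

For example, suppose that $X$ must have a unit diagonal and satisfy $O(n)$ further consistent entrywise constraints with values in $[-1,1]$. Then $\Theta=O(n+\|C\|)$, and the expected total work is

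$$O\Big(n^{13/4}\log^4(2n)\,\log\frac{2n+\|C\|}\delta\Big),$$

however degenerate the constraints are.

We finally turn to fast matrix multiplication. For this we replace $\Omega$ by a matrix of polylogarithmic rank. In the next theorem, $\widetilde O$ hides a fixed power of $\log(d\Theta_0/\delta)$.

**Theorem 5.3** *Suppose that (1) is feasible and has factored constraints. Let $\omega\in(2,3]$ and $\mu\in(0,1/2]$ be such that square matrix products of order $d$ cost $O(d^\omega)$, and products with dimensions $d,d,\lceil d^\mu\rceil$, in any order, cost $O(d^{\omega-\mu})$. Then, for $\delta\in(0,1)$, a pair $(X,y)$ satisfying (15) can be computed with an expected number of $\widetilde O(d^{(1-\mu)/2})$ spectral decompositions of order $n$ and $\widetilde O(d^{\omega+(1-\mu)/2})$ further operations.*

**Proof.** We run one sweep with $\Lambda:=\lceil d^\mu\rceil$ and two modifications.

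*A low rank kernel.* For the current $W$, let $\rho:=\max_i\max\{\lambda_i,1/\lambda_i\}$, and let $e_i$ be the power of two with $e_i/2<\lambda_i\le e_i$. Define

$$\zeta_{ij}:=\frac{e_ie_j-\lambda_i\lambda_j}{1+e_ie_j}\in[0,\tfrac34],\qquad\widetilde\Omega_{ij}:=\frac1{1+e_ie_j}\sum_{t<t_0}\zeta_{ij}^t=(1-\zeta_{ij}^{t_0})\,\Omega_{ij}.$$

For a fixed value of $e_i$, this is a polynomial in $\lambda_i$ of degree less than $t_0$, with coefficients depending only on $j$. So $\widetilde\Omega$ is an explicit sum of $O(t_0\log2\rho)$ matrices of rank one. The symmetric matrix with entries $E_{ij}:=1/\widetilde\Omega_{ij}-1/\Omega_{ij}$ satisfies

$$0\le E_{ij}\le4(1+\rho^2)(3/4)^{t_0}.$$

Choose $t_0=O(\log(2\rho n\Lambda))$ so that $E_{ij}\le\xi/(22\Lambda\rho\sqrt n)$. In the eigenbasis of $W$, we then have

$$\|\tilde x\|_2\le22\Lambda\quad\Longrightarrow\quad\|E\circ X\|\le\xi\varepsilon .\tag{22}$$

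The first modification is to use $\widetilde\Omega$ in place of $\Omega$ in (12). The resulting pair lies in $\mathcal L(C-E\circ X,b,\kappa)$. For two such pairs, (9) gives

$$\langle\Delta x,\Delta v\rangle=\|\Delta X\|^2+\langle\Delta X,E\circ\Delta X\rangle+\kappa\|\Delta y\|^2\ge0,$$

which proves (R1). Property (R3) follows from (22).

For (R2), compare the pair computed for $M^*$ with the true central pair, whose first matrix we call $X^*$. The two pairs have the same scaled sum. Also $\|(z^*)^{-1}\|_2\le D(w,w^*)+2\le22\Lambda$. By (9) and (22),

$$-\frac{\varepsilon^2}4\|R(M^*)-U^*\|^2=\langle\Delta x,\Delta v\rangle\ge\|\Delta X\|^2+\langle\Delta X,E\circ X^*\rangle\ge-\frac{\xi^2\varepsilon^2}4 .$$

Thus (R1)–(R3) hold, and the results of Section 3 remain valid.

*The size of $\rho$.* The second modification is to abandon an attempt if $\|R(0)\|>50\Lambda$ at the start of a rescaling step. By Lemma 3.2(i), this cannot happen on the event $\mathcal G_J$. So Proposition 3.5 is unaffected.

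By (8) and (10), every $w^*$ visited and its inverse have norms bounded by a polynomial in $\Theta_0/\delta$. An attempt starts at a point between $w^*/(7\Lambda)$ and $7\Lambda w^*$ in the semidefinite order. By (13), each completed step changes $w$ by a factor of at most $1+2000\Lambda^2$ in this order. Therefore

$$\log\rho=O\big(\log(\Theta_0/\delta)+\log^2(2\Lambda)\big)$$

throughout, and $\widetilde\Omega$ has $\widetilde O(1)$ terms.

*The cost.* Let $\mathbf F$ and $\mathbf G$ have columns $f_l$ and $g_l$, and consider one term $uu'^T$ of $\widetilde\Omega$. Its contribution to the first expression in (20), for all $(l,l')$ at once, is

$$\big(\mathbf F^T\operatorname{Diag}(u)\mathbf F\big)\circ\big(\mathbf G^T\operatorname{Diag}(u')\mathbf G\big).$$

The second expression is treated in the same way. Positive definite matrices of order at most $d$ can be inverted in $O(d^\omega)$ operations. So setting up and finishing take $O(1)$ spectral decompositions and $\widetilde O(d^\omega)$ further operations.

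Likewise, (21) reduces to the products of $\mathbf F^T\operatorname{Diag}(u)$ and $\mathbf G^T\operatorname{Diag}(u')$ with $W^{1/2}V$. Moreover,

$$(uu'^T)\circ\mathcal A^*y=\operatorname{Diag}(u)(\mathcal A^*y)\operatorname{Diag}(u')$$

is applied to a block of $r$ vectors through $\mathbf F$ and $\mathbf G$. An inner step thus takes $\widetilde O(1)$ products with dimensions $d,d,O(\Lambda)$. Its other operations, including the spectral decomposition of order at most $r$, cost $\widetilde O(d^2+nr^2)=\widetilde O(d^2)$. Necessarily $\omega-\mu\ge2$, so the $O(\Lambda)$ inner steps cost $\widetilde O(d^\omega)$ together.

By Theorem 3.7, the expected number of rescaling steps and tests is $\widetilde O(d^{(1-\mu)/2})$. This completes the proof. □

By [18], the exponent of square matrix multiplication is less than $2.372$, and products with dimensions $d,d,d^{0.32}$ cost $d^{2+o(1)}$. By convexity of the rectangular exponent, products with dimensions $d,d,d^{0.35}$ cost $O(d^{2.02})$. Hence $\omega=2.372$ and $\mu=0.35$ are admissible, which gives the exponents $0.325$ and $2.697$ stated in the introduction.

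The more recent values used in [17] are $9/4$ for square products and $2$ for dimensions $d,d,d^{1/2}$. They allow $\mu=1/4$ and give the exponents $3/8$ and $21/8+o(1)$. We count spectral decompositions separately in Theorem 5.3 because the algorithms that compute them in nearly matrix multiplication time [1] are approximate.

## 6 Conclusions

We have given a safeguarded smoothing Newton method for the LSCM problem. Under the assumptions of Gao and Sun, it retains their quadratic convergence almost surely. For every feasible problem with factored constraints, it reaches a prescribed residual in $\widetilde O(n^{1/4})$ expected iterations, each of cost nearly cubic in $d$. The gain comes from estimate (14), which allows the nonlinear part of a long step to be computed in low rank.

These are complexity results in exact arithmetic. The constants have not been optimized, the polynomial arithmetic in Proposition 5.1 is not numerically stable as it stands, and we report no experiments. We do not know whether the factor $n^{1/4}$ can be removed for all feasible problems with $O(n)$ entrywise constraints at the same cost per iteration.
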